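# Poles and the Limits of Gaussian Equivalence for Complex Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian equivalence predicts that a random feature model with a nonzero linear response starts to learn once its width $p$ is proportional to the input dimension $d$. We show that this prediction fails for the complex hyperbolic tangent, and we find the width that replaces it. We work with Gaussian data and weights, possibly improper, whose preactivations are nondegenerate in the complex plane. Losses are bounded and continuous, and targets depend on a fixed number of coordinates. If the activation is not square integrable, no linear readout asymptotically beats a constant when $p=O(d)$. For meromorphic activations with uniformly separated poles and at most exponential growth away from them, we prove stronger bounds. Simple poles extend the barrier to $p=o(d\log d)$, and we compute the exact optimal risk at $p\sim\lambda d\log d$ in terms of the residues. A pole of higher order extends the barrier to every subexponential width. The lower bounds hold for all readouts, and hence for every sample size and every method of training the readout.

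## 1 Introduction

A random feature model applies an activation $f$ to random projections of the input and fits a linear readout. The Gaussian equivalence principle (GEP) analyzes it by replacing each feature with its linear part plus independent Gaussian noise. In the real case, this replacement gives the limiting spectrum [BP21, PW17] and, under suitable conditions, the test error [HL23, MM22]. The hyperbolic tangent is a standard example.

Kanazawa [K26a] formulated a complex GEP with the widely linear surrogate $\mu 1_n1_p^\top+c_1H+c_2\bar H+Z$. He proved its spectral version when one factor of the preactivation matrix $H$ is proper and $f$ satisfies a polynomially weighted Lipschitz condition. That paper proposes two improvements: relaxing the condition on $f$, which its experiments suggest may be technical, and extending the equivalence to training and test errors. We ask how far these improvements can be combined.

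The question matters particularly over $\mathbb C$. By Liouville's theorem, the only holomorphic activations satisfying the condition of [K26a] are polynomials. The classical "fully complex" activations, such as $\tanh z$ and the logistic function, have poles [KA03]. A function with a pole is never square integrable against a planar Gaussian measure. For a simple pole the divergence is only logarithmic, and $c_1,c_2$ remain finite. One might therefore expect a well-chosen readout to average the poles away.

We prove that no readout can do so at proportional width. The table summarizes our results, under the assumptions of Section 3.

| Activation | No readout beats a constant if | Matching result |
|---|---|---|
| Any Borel $f\notin L^2$ | $p=O(d)$ | The conclusion fails for every $f\in L^2$ with $(c_1,c_2)\ne0$ |
| Simple poles only | $p=o(d\log d)$ | Exact risk at $p\sim\lambda d\log d$ |
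| A multiple pole | $p=e^{o(d)}$ | Exponential width fits a linear target if $f$ is regular at $0$ and $f'(0)\neq0$ |

For instance, with standard proper data and weights, the best truncated mean squared error of $\tanh$ features on a linear target is approximately $1/(1+3.42\lambda)$ at $p\sim\lambda d\log d$. These results do not contradict the conjecture of [K26a], which is stated under its regularity condition. They show that a version for test errors cannot be extended beyond $L^2$, and they identify what happens instead.

The main difficulty is that the $p$ features are functions of only $d$ complex variables, so a readout that knows the weights might make their singularities cancel. For simple poles, we exclude this by showing that the noise they create is asymptotically independent of every low-degree function of the input.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 proves them, and Section 6 concludes. The appendices contain two technical lemmas and the sharpness constructions.

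## 2 Related Work

### 2.1 Gaussian Equivalence and Width Lower Bounds

Universality of learning errors for real features is established in [HL23, MM22, MS22] under regularity assumptions that imply square integrability. The complex surrogate is introduced in [K26a], and its spectrum is computed in [K26b]. Other known departures from the GEP come from quadratic scaling [WH+25] or from heavy-tailed weights with a bounded activation [GP25]. Here the data and weights are Gaussian, and the failure already occurs at proportional width.

Yehudai and Shamir [YS19, Proposition 4.1] showed that linear targets require width $\Omega(d)$. Their exponential bound concerns a ReLU neuron and readouts of controlled size. Ghorbani et al. [GM+21] showed, for square-integrable activations, that $p\ll d^{\,l+1}$ features fit at most the part of the target of degree at most $l$. For a linear target these arguments give nothing beyond order $d$. To our knowledge, the bounds below are the first superlinear ones for linear targets with unrestricted readouts in this model.

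### 2.2 Singular Activations and Gaussian Functionals

Meromorphic activations were advocated in [KA03] and used with random hidden layers in [LH+05]. Voigtlaender [V23] studies obstructions to uniform approximation by complex networks in fixed dimension. Our obstruction concerns approximation in probability as $d\to\infty$.

The logarithmic variance of a sum of independent planar $1/z$ singularities is familiar from point-vortex statistics [CS00]. Lemma 4 is in the spirit of the moment bounds of Taqqu [T77] and Bardet and Surgailis [BS13]. Those bounds use $L^2$ norms of the factors, whereas rare large values force us to use $L^1$ norms. The independence argument uses the notion of noise sensitivity from [BKS99].

## 3 Notation and Definitions

Following [K26a], $\mathcal N_{\mathbb C}(0,v,\tau)$ is the centered complex Gaussian law with variance $v$ and pseudo-variance $\tau$. Let $x\in\mathbb C^d$ and $W\in\mathbb C^{d\times p}$ have independent entries with laws $\mathcal N_{\mathbb C}(0,v_x,\tau_x)$ and $\mathcal N_{\mathbb C}(0,v_w,\tau_w)$. Throughout, we assume
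$$|\tau_h|<v_h,\qquad\text{where}\quad v_h=v_xv_w,\quad \tau_h=\tau_x\tau_w .$$
Both factors may be improper, and one may be real. We identify $\mathbb C$ with $\mathbb R^2$. The variable $h\sim\mathcal N_{\mathbb C}(0,v_h,\tau_h)$ has density $\varphi$ and real covariance matrix $\Sigma$. We write $f\in L^2$ if $\mathbb E|f(h)|^2<\infty$.

For a fixed Borel function $f:\mathbb C\to\mathbb C$ and a *readout* $(b,\theta)\in\mathbb C\times\mathbb C^p$, set
$$h_\alpha=\frac1{\sqrt d}\sum_{\mu=1}^d x_\mu W_{\mu\alpha},\qquad \hat y=b+\sum_{\alpha=1}^p\theta_\alpha f(h_\alpha).$$
Fix $k\ge1$ and let $\xi=(x_1,\dots,x_k)$. A *loss* is a continuous function $\ell:\mathbb C^k\times\hat{\mathbb C}\to[0,1]$, where $\hat{\mathbb C}$ is the Riemann sphere. An example is $\min(1,|\hat y-y(\xi)|^2/M)$ for a continuous target $y$. Define
$$R_d(\ell)=\inf_{b,\theta}\mathbb E\big[\ell(\xi,\hat y)\mid W\big],\qquad R_0(\ell)=\inf_{b\in\mathbb C}\mathbb E\,\ell(\xi,b).$$
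Thus $R_0$ is the risk of the best constant, and $R_d\le R_0$. Any readout trained on data independent of the test point $x$ has test loss at least $R_d$.

If $\mathbb E|hf(h)|<\infty$, the *linear part* of $f$ is the unique map $\Lambda(z)=c_1z+c_2\bar z$ for which $f(h)-\Lambda(h)$ is uncorrelated with $h$ and $\bar h$. Its coefficients are those of [K26a]. We represent the weights as
$$W_{\mu\alpha}=\omega_1G_{\mu1,\alpha}+\omega_2G_{\mu2,\alpha},$$
where $G\in\mathbb R^{2d\times p}$ is standard Gaussian and $\omega_1,\omega_2\in\mathbb C$ are fixed. For $u\in\mathbb C^{2k}$, put
$$\Lambda_u(\xi)=\sum_{\mu\le k}\sum_{j=1,2}u_{\mu j}\,\Lambda(\omega_jx_\mu).$$

The class $\mathcal M_m$ consists of the meromorphic functions whose poles $z_j$ have largest order exactly $m\ge1$ and for which there are $\delta\in(0,1)$ and $C$ such that
$$|z_i-z_j|\ge4\delta\quad(i\ne j),\qquad |f(z)|\le Ce^{C|z|}\big(1+\operatorname{dist}(z,\{z_j\})^{-m}\big).$$
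The values assigned at the poles are immaterial. The functions $\tanh z$, $\tan z$ and $1/(1+e^{-z})$ belong to $\mathcal M_1$, while $\tanh z+\tanh^2z$ belongs to $\mathcal M_2$. For $f\in\mathcal M_1$ with residues $a_j$, define
$$\kappa=\pi\sum_j|a_j|^2\varphi(z_j)\in(0,\infty).$$

All limits are taken as $d\to\infty$. The constants $c,C>0$ do not depend on $d$, and $Z\sim\mathcal N_{\mathbb C}(0,1,0)$ is independent of everything else.

## 4 Width Barriers

### 4.1 Main Results

**Theorem 1 (Activations outside $L^2$).** *If $f\notin L^2$ and $p=O(d)$, then $R_d(\ell)\to R_0(\ell)$ in probability for every loss $\ell$.*

**Theorem 2 (Simple poles).** *Let $f\in\mathcal M_1$ and $p/(d\log d)\to\lambda\in[0,\infty)$. For every loss, $R_d(\ell)\to R_\lambda(\ell)$ in probability. Here $R_0$ is the risk of the best constant and, for $\lambda>0$,*
$$R_\lambda(\ell)=\inf_{b\in\mathbb C,\;u\in\mathbb C^{2k}}\mathbb E\,\ell\Big(\xi,\;b+\Lambda_u(\xi)+\sqrt{\kappa/\lambda}\,\|u\|_2\,Z\Big).$$

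**Theorem 3 (Multiple poles).** *If $f\in\mathcal M_m$ with $m\ge2$ and $\log p=o(d)$, then $R_d(\ell)\to R_0(\ell)$ in probability for every loss $\ell$.*

In Theorem 2, the widely linear channels survive, and the residual acts as proper Gaussian noise whose variance $\kappa\log d$ grows with the dimension. The next result shows that Theorems 1 and 3 are also sharp.

**Proposition 1 (Sharpness).**

*(a) If $f\in L^2$, $(c_1,c_2)\ne(0,0)$ and $p/d\to\psi\in(0,\infty)$, then $\limsup\mathbb ER_d(\ell)<R_0(\ell)$ for some loss.*

*(b) Suppose $f$ is holomorphic near $0$ with $f'(0)\ne0$, and let $\ell=\min(1,|\hat y-x_1|^2)$. For every $\varepsilon>0$ there is $K$ such that $p\ge e^{Kd}$ implies $\mathbb P(R_d(\ell)\le\varepsilon)\to1$.*

### 4.2 The Complex Hyperbolic Tangent

A holomorphic activation in the class of [K26a] has $c_2=0$. Poles change this. For $f\in\mathcal M_1$, the definition of $\Lambda$ gives $c_2=-\int f\,\partial_{\bar z}\varphi$. Since $\partial_{\bar z}f=\pi\sum_ja_j\delta_{z_j}$ as a distribution,
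$$c_2=\pi\sum_ja_j\varphi(z_j).$$

**Corollary 1 (Linear targets).** *In Theorem 2, let $v_x=v_w=1$ and $\tau_x=\tau_w=0$. Then, with the inner limit in probability,*
$$\lim_{M\to\infty}\lim_{d\to\infty}\;\inf_{b,\theta}\mathbb E\big[\min(M,|\hat y-x_1|^2)\mid W\big]=\frac{\kappa}{\kappa+\lambda|c_1|^2}.$$
*For the target $\bar x_1$, the same formula holds with $c_2$ in place of $c_1$.*

*Proof.* Take $k=1$ and $(\omega_1,\omega_2)=(1,i)/\sqrt2$. Then $\Lambda_u(\xi)=ac_1x_1+a'c_2\bar x_1$, where $(a,a')$ is a unitary image of $u$. For $\lambda>0$, the untruncated error of the limiting model is
$$|b|^2+|ac_1-1|^2+|a'c_2|^2+\frac\kappa\lambda\big(|a|^2+|a'|^2\big),$$
whose minimum is the stated value. Near-minimizers of the truncated problems have tight errors, so $(b,u)$ stays bounded as $M\to\infty$. Fatou's lemma then shows that the truncated minima converge to the untruncated one. The case $\lambda=0$ and the target $\bar x_1$ are handled in the same way. ∎

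For $f=\tanh$, all residues equal $1$. With $r_j=\pi(j+\frac12)$, integration over circles gives
$$\kappa=c_2=2\sum_{j\ge0}e^{-r_j^2}\approx0.170,\qquad c_1=1-2\sum_{j\ge0}(1+r_j^{-2})e^{-r_j^2}\approx0.762 .$$
The two limits in Corollary 1 are therefore approximately $1/(1+3.42\lambda)$ and $1/(1+0.170\lambda)$. In particular, a meromorphic network partially learns complex conjugation, through its poles.

Theorem 1 applies to $\tanh$ however close $\tau_h$ is to $v_h$. On the real axis, $\tanh$ is bounded and proportional width gives a nontrivial test error [HL23, MM22]. Hence the real-axis limit considered in [K26a] does not commute with $d\to\infty$ for this activation.

## 5 Proofs

### 5.1 Outline of the Proof

The scale in Theorem 2 comes from two competing effects. A linear response of order one requires $\|\theta\|_2^2\gtrsim d/p$. Meanwhile, the poles add noise of variance about $\kappa\sum_\alpha|\theta_\alpha|^2\log|\theta_\alpha|^{-2}$. Proposition 2 shows that this noise cannot be canceled. For Theorems 1 and 3, we compare $\hat y$ with a sum of independent terms.

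Adding columns can only decrease $R_d$, so for the lower bounds we assume $p\ge d$. We fix a deterministic sequence of weight matrices with the properties in Lemma 1, together with an arbitrary sequence of readouts. It suffices to bound $\liminf\mathbb E\,\ell(\xi,\hat y)$ from below, and we may pass to subsequences. We order the columns so that $|\theta_1|\ge|\theta_2|\ge\cdots$. Terms with zero coefficient are omitted.

Until Part 2 of Section 5.6, expectations are over $x$. A superscript $\circ$ means that the $h_\alpha$ are replaced by independent variables with the same marginals, independent of $\xi$. We write $x$ as a coordinatewise linear image of a standard real Gaussian vector. Gradients, Hermite expansions and densities of $\xi$ refer to this vector.

### 5.2 Auxiliary Results I

Let $G_A$ be the submatrix of $G$ with columns in $A$, and let $\rho=C_0\sqrt{\log(pd)/d}$ for a large absolute constant $C_0$.

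**Lemma 1 (Typical weights).** *If $\log p=o(d)$, the following hold with probability tending to one.*

*(a) All entries of $G$ have modulus at most $\rho\sqrt d$, and $\big|d^{-1}\sum_\mu G_{\mu i,\alpha}G_{\mu j,\beta}-\delta_{ij}\delta_{\alpha\beta}\big|\le\rho$ for all $i,j,\alpha,\beta$.*

*(b) $\|G\|_{\rm op}\le\sqrt p+3\sqrt d$.*

*(c) If $p\le d^2$, then $\|G_A\|_{\rm op}\le6\sqrt d$ whenever $|A|\le d/\log d$.*

*Proof.* Part (a) follows from Gaussian tails, Bernstein's inequality and a union bound. For (b) and (c), apply the bound $\mathbb P(\|G_A\|_{\rm op}>\sqrt{2d}+\sqrt{|A|}+t)\le e^{-t^2/2}$ of [DS01] with $t=\sqrt d$ and $t=3\sqrt d$, respectively. In (c) there are at most $e^{2d}$ maximal sets $A$. ∎

By (a), each $h_\alpha$ has covariance $\Sigma+O(\rho)$, and all cross-covariances among $\xi,h_1,\dots,h_p$ are $O(\rho)$. Take any fixed number of these vectors. Their joint density and the product of their marginal densities satisfy, uniformly in the choice,
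$$\big|\partial^\beta(\text{joint}-\text{product})(z)\big|\le C_\beta\,\rho\,e^{-c|z|^2}.\tag{1}$$
The same holds if the marginals of the $h_\alpha$ are replaced by $\varphi$.

For vectors $t_\alpha\in\mathbb R^2$, the definition of $h_\alpha$ gives
$$\operatorname{Var}\sum_{\alpha\in A}t_\alpha\cdot h_\alpha\le Cd^{-1}\|G_A\|_{\rm op}^2\sum_{\alpha\in A}|t_\alpha|^2.$$
Let $q_\alpha$ be centered polynomials of degree at most two in $h_\alpha$. The Gaussian Poincaré inequality, with $t_\alpha$ the gradient of the real or imaginary part of $q_\alpha$, yields
$$\mathbb E\Big|\sum_{\alpha\in A}q_\alpha\Big|^2\le\frac Cd\,\|G_A\|_{\rm op}^2\sum_{\alpha\in A}\mathbb E|q_\alpha|^2.\tag{2}$$

We also use Esseen's inequality [E68]. If $X_\alpha$ are independent real variables with independent copies $\tilde X_\alpha$, then
$$\sup_a\mathbb P\Big(a\le\sum X_\alpha\le a+1\Big)\le C\Big(\sum\mathbb E\min\big(1,|X_\alpha-\tilde X_\alpha|^2\big)\Big)^{-1/2}.\tag{3}$$

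**Lemma 2 (A criterion for trivial risk).** *Let $v:[0,\infty)\to[0,1]$ be continuous, with $v(0)=0$ and $v(ts)\le\max(1,t^2)v(s)$. Put $V(\theta)=\sum v(|\theta_\alpha|)$ and $S=\sum\theta_\alpha f(h_\alpha)$. Assume:*

*(i) For large $d$ and all $\theta$, with $\tilde h_\alpha$ an independent copy of $h_\alpha$,*
$$\sum_\alpha\mathbb E\min\big(1,|\theta_\alpha|^2|f(h_\alpha)-f(\tilde h_\alpha)|^2\big)\ge cV(\theta)-1 .$$

*(ii) Whenever $V(\theta)=O(1)$ and $\Psi$ is bounded and Borel,*
$$\mathbb E\big[\Psi(\xi)e^{i\operatorname{Re}S}\big]-\mathbb E\Psi(\xi)\,\mathbb Ee^{i\operatorname{Re}S^\circ}\to0 .$$

*Then $\liminf\mathbb E\,\ell(\xi,\hat y)\ge R_0(\ell)$ for every sequence of readouts.*

*Proof.* Suppose first that $V(\theta)$ is bounded. Condition (ii) applies to $\bar t\theta$ for each $t\in\mathbb C$. If $\chi$ is the Fourier transform of an integrable function, dominated convergence gives
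$$\sup_b\big|\mathbb E[\Psi(\xi)\chi(b+S)]-\mathbb E\Psi(\xi)\,\mathbb E\chi(b+S^\circ)\big|\to0.\tag{4}$$
Such functions $\chi$, together with the constants, span a dense subspace of $C(\hat{\mathbb C})$. For $\xi$ in a compact set, $\ell$ is uniformly approximable by finite sums of products $\Psi\chi$. Hence
$$\mathbb E\,\ell(\xi,b+S)=\mathbb E\,\ell(\xi,b+S^\circ)+o(1)\ge R_0+o(1).$$

Suppose now that $V(\theta)\to\infty$. Fix a large $K$ and choose $s\in(0,1]$ with $V(s\theta)=K$. Apply (4) to $s\theta$, and then apply (i) and (3) to the real or the imaginary part of $sS^\circ$. This gives
$$\mathbb Ee^{-|\hat y|^2}\le\mathbb Ee^{-|sb+sS|^2}=\mathbb Ee^{-|sb+sS^\circ|^2}+o(1)\le C(cK-1)^{-1/2}+o(1).$$
As $K$ is arbitrary, $\hat y\to\infty$ in probability. The risk therefore tends to $\mathbb E\,\ell(\xi,\infty)\ge R_0$. ∎

### 5.3 Proof of Theorem 1

We verify Lemma 2 with $v(s)=\mathbb E\min(1,s^2|f(h)|^2)$. Since $f\notin L^2$,
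$$v(s)/s^2\to\infty\qquad(s\to0).\tag{5}$$
On the disc $|z|\le\log d$, the density of $h_\alpha$ is within a factor of two of $\varphi$. The complement has probability at most $e^{-c\log^2d}$ under either law.

**Condition (i).** Choose $M$ with $\mathbb P(|f(h)|\le M)\ge\frac12$. By (5), for $s$ below some $s_0>0$,
$$\mathbb E\min\big(1,s^2|f(h)-f(\tilde h)|^2\big)\ge\tfrac12\big(\tfrac12v(s)-s^2M^2\big)\ge\tfrac18v(s).$$
By monotonicity, the left side is at least $cv(s)$ for all $s$. Passing from $h$ to $h_\alpha$ costs a factor of four and an additive error $2e^{-c\log^2d}$ per term. This proves (i).

**Condition (ii).** Let $V(\theta)\le K$ and $|\Psi|\le1$, and fix a large $J$. For $\alpha>J$ we have $v(|\theta_\alpha|)\le K/J$. Hence $|\theta_\alpha|\le s_J$, where $s_J\to0$ as $J\to\infty$.

For these $\alpha$, let $g_\alpha\in(-\pi,\pi]$ be congruent modulo $2\pi$ to $\operatorname{Re}(\theta_\alpha f(h_\alpha))\mathbf 1\{|h_\alpha|\le\log d\}$. Inserting the indicators changes the expectations in (ii) by $o(1)$. Also $\mathbb Eg_\alpha^2\le Cv(|\theta_\alpha|)$. Write
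$$g_\alpha=\mathbb Eg_\alpha+q_\alpha+n_\alpha,$$
where $q_\alpha$ is the projection onto centered polynomials of degree at most two in $h_\alpha$.

Let $P$ be such a polynomial with $\mathbb EP^2=1$, so that $\mathbb EP^4\le C$. Splitting according to whether $|f(h_\alpha)|\le M$ and using Hölder's inequality gives, for every $M$,
$$|\mathbb Eg_\alpha P|\le M|\theta_\alpha|+C\sqrt{v(|\theta_\alpha|)}\;\mathbb P(|f(h)|>M)^{1/4}.$$
By (5), it follows that $\mathbb Eq_\alpha^2\le\eta_Jv(|\theta_\alpha|)$ with $\eta_J\to0$. Equation (2), Lemma 1(b) and $p=O(d)$ now give
$$\mathbb E\Big(\sum q_\alpha\Big)^2+\mathbb E\Big(\sum q_\alpha^\circ\Big)^2\le C\eta_J.\tag{6}$$

Put $N=\sum_{\alpha>J}n_\alpha$ and $\Phi=\Psi(\xi)\prod_{\alpha\le J}e^{i\operatorname{Re}\theta_\alpha f(h_\alpha)}$. The $g_\alpha$ are bounded and all moments of $q_\alpha$ are controlled by its variance. Thus $\sum\mathbb E|n_\alpha|^j=O(1)$ for each $j\ge2$. Apply Lemma 4 of Appendix B, with $\zeta_0$ the standardization of $(\xi,h_1,\dots,h_J)$. For each fixed $\nu$, it gives
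$$\mathbb E[\Phi N^\nu]=\mathbb E\Phi\,\mathbb E(N^\circ)^\nu+o(1),$$
and the same with $\Phi=1$.

The variable $\sum(g_\alpha^\circ-\mathbb Eg_\alpha)$ is a sum of bounded independent centered terms with bounded total variance. All its exponential moments are therefore bounded. By hypercontractivity [J97], $\|\sum q_\alpha^\circ\|_{L^\nu}\le\nu\|\sum q_\alpha^\circ\|_{L^2}$. Hence $\mathbb Ee^{2|N^\circ|}=O(1)$ once $J$ is large.

For even $\nu$, the Taylor polynomial of $e^{iN}$ of degree $\nu-1$ has error at most $N^\nu/\nu!$. The mean of this error is at most $C2^{-\nu}+o(1)$. Consequently,
$$\mathbb E[\Phi e^{iN}]=\mathbb E\Phi\,\mathbb Ee^{iN^\circ}+o(1).$$
By (1), $\mathbb E\Phi$ factors up to $o(1)$. Together with (6), this bounds the difference in (ii) by $C\sqrt{\eta_J}+o(1)$. Letting $J\to\infty$ completes the proof. ∎

### 5.4 Proof of Theorem 3

For $0<r\le\delta$, let $D_r$ be the union of the discs of radius $r$ about the poles, and let $f_r=f\mathbf 1_{D_r^c}$. We use Lemma 3 of Appendix A and verify Lemma 2 with $v(s)=\min(1,s^{2/m})$.

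**Condition (i).** For small $s$, we have $s|f|\ge2$ on a disc of radius $cs^{1/m}$ about a pole of order $m$. On some other fixed disc, $s|f|\le1$. Hence $s|f(h_\alpha)-f(\tilde h_\alpha)|\ge1$ with probability at least $cs^{2/m}$. Monotonicity in $s$ gives (i).

**Condition (ii).** Let $V(\theta)\le K$ and $|\Psi|\le1$. Fix $\varepsilon\in(0,1)$ and set $r_\alpha=|\theta_\alpha|^{1/m}/\varepsilon$. Let $E_\alpha=D_{r_\alpha}$ if $r_\alpha\le\delta$, and $E_\alpha=\mathbb C$ otherwise. Split $S=T+U$, where
$$T=\sum_\alpha\theta_\alpha(f\mathbf 1_{E_\alpha})(h_\alpha),\qquad U=\sum_{\alpha:\,r_\alpha\le\delta}\theta_\alpha f_{r_\alpha}(h_\alpha).$$

*The part away from the poles.* By Lemma 3(c), the terms of $U$ have variances at most
$$C|\theta_\alpha|^2r_\alpha^{2-2m}\le C\varepsilon^2v(|\theta_\alpha|).$$
Applying Lemma 3(b) in each of the two variables of (1) shows that distinct terms have covariance at most $C\rho|\theta_\alpha||\theta_\beta|$ in modulus. Since $m\ge2$, we have $|\theta_\alpha|\le v(|\theta_\alpha|)$ for these indices. Thus $U$ and $U^\circ$ have the same mean, and
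$$\operatorname{Var}U+\operatorname{Var}U^\circ\le C\varepsilon^2K+C\rho K^2.\tag{7}$$

*The part near the poles.* Put $\phi_\alpha=(e^{i\operatorname{Re}\theta_\alpha f(h_\alpha)}-1)\mathbf 1_{E_\alpha}(h_\alpha)$, so that $e^{i\operatorname{Re}T}=\prod(1+\phi_\alpha)$. Group the subsets of size at least $\nu$ by their $\nu$ smallest elements. Since $|1+\phi_\alpha|=1$, this gives
$$\Big|e^{i\operatorname{Re}T}-\sum_{|A|<\nu}\prod_{\alpha\in A}\phi_\alpha\Big|\le\sum_{|A|=\nu}\prod_{\alpha\in A}|\phi_\alpha|.\tag{8}$$
By Lemma 3(a), $\int_{E_\alpha}e^{-c|z|^2}\le C\varepsilon^{-2}v(|\theta_\alpha|)$. Hence, by (1), replacing $(\xi,(h_\alpha)_{\alpha\in A})$ with independent variables changes $\mathbb E[\Psi\prod_A\phi_\alpha]$ and $\mathbb E\prod_A|\phi_\alpha|$ by at most
$$C_{\nu,\varepsilon}\,\rho\prod_{\alpha\in A}v(|\theta_\alpha|).$$
The sum of these errors over $|A|\le\nu$ is $O(\rho)=o(1)$. In the independent model, the right side of (8) has mean at most $(C\varepsilon^{-2}K)^\nu/\nu!$. Letting $d\to\infty$ and then $\nu\to\infty$, we obtain
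$$\mathbb E[\Psi e^{i\operatorname{Re}T}]-\mathbb E\Psi\,\mathbb Ee^{i\operatorname{Re}T^\circ}\to0 .$$
By (7), the difference in (ii) is at most $C\varepsilon\sqrt K+o(1)$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

### 5.5 Auxiliary Results II

We now assume the hypotheses of Theorem 2 and redefine
$$v(s)=s^2\log(e+s^{-2}),\qquad V(\theta)=\sum v(|\theta_\alpha|),\qquad S=\sum\theta_\alpha\big(f(h_\alpha)-\mathbb Ef(h_\alpha)\big).$$

**Proposition 2 (Limit points of the output).** *If $V(\theta)=O(1)$, then along a subsequence*
$$(\xi,S)\Rightarrow\big(\xi,\ \Lambda_u(\xi)+\sigma Z+B\big),\qquad\text{with}\quad\kappa\|u\|_2^2\le\lambda\sigma^2,$$
*where $u\in\mathbb C^{2k}$ and $\sigma\ge0$ are deterministic and $\xi,Z,B$ are independent. If $\liminf V(\theta)>0$, the limiting law of $S$ has no atoms.*

*Proof.* **Step 1: Large and small coefficients.** Pass to a subsequence on which $\theta_\alpha\to\theta_\alpha^*$ for each $\alpha$. By Fatou's lemma, $V(\theta^*)<\infty$. For independent copies $h^{(\alpha)}$ of $h$, consider
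$$B_0=\sum_\alpha\theta_\alpha^*\big(f(h^{(\alpha)})-\mathbb Ef(h)\big).$$
Split each term at radius $\min(|\theta^*_\alpha|,\delta)$ from the poles. By Lemma 3(d), a finite block of this series has $L^1$ norm at most $C\sum|\theta_\alpha^*|^2+C(\sum v(|\theta_\alpha^*|))^{1/2}$, with sums over the block. The series therefore converges in $L^1$.

Choose $J_d\to\infty$ so slowly that $(h_\alpha)_{\alpha\le J_d}$ and $(h^{(\alpha)})_{\alpha\le J_d}$ are at total variation distance $o(1)$, and
$$\sum_{\alpha\le J_d}\Big(|\theta_\alpha-\theta_\alpha^*|+\big|v(|\theta_\alpha|)-v(|\theta_\alpha^*|)\big|+|\mathbb Ef(h_\alpha)-\mathbb Ef(h)|\Big)\to0 .$$
This is possible by (1). The sum $S_0$ of the first $J_d$ terms of $S$ then converges in law to $B_0$. Moreover, for every $\varepsilon>0$ there are a fixed $J$ and a bounded Lipschitz function $F$ with
$$\limsup\mathbb P\big(|S_0-F(h_1,\dots,h_J)|>\varepsilon\big)\le\varepsilon.\tag{9}$$

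Let $\vartheta_\alpha=\theta_\alpha\mathbf 1\{\alpha>J_d\}$. Then $\|\vartheta\|_\infty\to0$. Because of the logarithm in $v$, also $\|\vartheta\|_2\to0$. We may assume $\kappa V(\vartheta)\to\sigma^2$. Set $g_\alpha=\vartheta_\alpha f_{|\vartheta_\alpha|}(h_\alpha)$ and decompose $g_\alpha=\mathbb Eg_\alpha+q_\alpha+n_\alpha$ as in Section 5.3. Put $Q=\sum q_\alpha$ and $N=\sum n_\alpha$. By Lemma 3(d),
$$\mathbb E|S-S_0-Q-N|\le C\|\vartheta\|_2^2\to0.\tag{10}$$

Since $f$ is integrable against every Gaussian weight, we can write
$$q_\alpha=\vartheta_\alpha\big[\Lambda_\alpha(h_\alpha)+\Gamma_\alpha(h_\alpha,h_\alpha)-\mathbb E\Gamma_\alpha(h_\alpha,h_\alpha)\big].$$
Here the real-linear maps $\Lambda_\alpha$ converge to $\Lambda$ uniformly in $\alpha$, and the symmetric real-bilinear maps $\Gamma_\alpha$ are uniformly bounded.

**Step 2: The polynomial part.** Let $A=\{\alpha:|\vartheta_\alpha|^2>d^{-1}\log^2d\}$. For large $d$ we have $|A|\le d/\log d$. Outside $A$, we have $\log(e+|\vartheta_\alpha|^{-2})\ge(1-o(1))\log d$. Lemma 1(b) and (c) therefore give
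$$\frac{\|G_A\|_{\rm op}^2}d\|\vartheta_A\|_2^2\to0,\qquad\frac{\|G\|_{\rm op}^2}d\|\vartheta_{A^c}\|_2^2\le\frac{\lambda\sigma^2}\kappa+o(1).\tag{11}$$
Let $u$ be a subsequential limit of the $2k$ coordinates of $G\vartheta/\sqrt d$ with $\mu\le k$. By (11), $\kappa\|u\|_2^2\le\lambda\sigma^2$.

Now let $\tilde q_\alpha$ be any centered polynomials of degree at most two in $h_\alpha$ with $\|\tilde q_\alpha\|_{L^2}\le\eta|\vartheta_\alpha|$. Applying (2) on $A$ and on $A^c$, and using (11), gives
$$\mathbb E\Big|\sum\tilde q_\alpha\Big|^2\le C\eta^2\big(\lambda\sigma^2+o(1)\big).\tag{12}$$
In particular, $\mathbb E|Q|^2\le C\lambda\sigma^2+o(1)$. Replacing each $\Lambda_\alpha$ by $\Lambda$ gives a polynomial $\tilde Q$ with $\tilde Q-Q\to0$ in $L^2$.

Let $\check x$ be $x$ with its first $k$ coordinates set to zero, and let $e_\alpha=h_\alpha(x)-h_\alpha(\check x)$. This is a linear function of $\xi$ with coefficients $O(\rho)$. We have
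$$\tilde Q(x)-\tilde Q(\check x)=\sum\vartheta_\alpha\Lambda(e_\alpha)+2\sum\vartheta_\alpha\Gamma_\alpha(e_\alpha,h_\alpha)-\sum\vartheta_\alpha\Gamma_\alpha(e_\alpha,e_\alpha).$$
The first sum tends to $\Lambda_u(\xi)$. In the second, the coefficient of each real coordinate of $\xi$ tends to zero in $L^2$, by (12) with $\eta=O(\rho)$. The third is $O(\rho^2\sqrt p\,|\xi|^2)$, which tends to zero.

In (9), replacing $x$ by $\check x$ changes $F$ by $O(\rho|\xi|)$. Hence the tight sequence
$$B_d=S_0+Q-\Lambda_u(\xi)$$
can be approximated arbitrarily well in probability by functions of $\check x$. Along a subsequence, $(\xi,B_d)\Rightarrow(\xi,B)$ with $B$ independent of $\xi$.

**Step 3: The pole noise at two correlated inputs.** Let $x'=(x+\sqrt3\,\tilde x)/2$, where $\tilde x$ is an independent copy of $x$. A prime denotes evaluation at $x'$. The pairs $(h_\alpha,h_\alpha')$ have uniformly nondegenerate covariances, and distinct pairs have cross-covariances $O(\rho)$.

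The conditional expectation of a quadratic polynomial of the pair, given either member, is again quadratic. Thus $n_\alpha$ and $n_\alpha'$ are orthogonal to all such polynomials. Lemma 3(c) and (d) give, uniformly in $\alpha$,
$$\mathbb E|n_\alpha|^2=(\kappa+o(1))\,v(|\vartheta_\alpha|),\qquad|\mathbb En_\alpha^2|+\mathbb E|n_\alpha n_\alpha'|+\mathbb E|n_\alpha|^j\le C_j|\vartheta_\alpha|^2\quad(j\ge3).$$
For the mixed term we used that the density of the pair is at most $Ce^{-c|z|^2-c|z'|^2}$.

Fix $t,t'\in\mathbb C$ and apply Lemma 4 to the variables $\operatorname{Re}(\bar tn_\alpha+\bar t'n_\alpha')$, with $\Phi=1$. In the independent model, the variance of their sum tends to $(|t|^2+|t'|^2)\sigma^2/2$. Every higher cumulant is $O(\|\vartheta\|_2^2)$ and tends to zero. The method of moments gives
$$(N,N')\Rightarrow(\sigma Z,\sigma Z')\tag{13}$$
with $Z'$ an independent copy of $Z$.

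**Step 4: The noise cannot be canceled.** Let $Y=e^{i\operatorname{Re}\bar tN}$, and let $Y_j$ be its Hermite component of degree $j$. By Mehler's formula [J97] and (13),
$$\sum_{j\ge1}2^{-j}\mathbb E|Y_j|^2=\mathbb E[Y\overline{Y'}]-|\mathbb EY|^2\to0 .$$
Thus $Y_j\to0$ in $L^2$ for each fixed $j\ge1$. If $\Psi=\Psi_d(x)$ satisfies $\mathbb E|\nabla\Psi|^2=\sum_jj\,\mathbb E|\Psi_j|^2\le C$, then for every $\nu$,
$$|\operatorname{Cov}(Y,\Psi)|\le C\sum_{j=1}^\nu\|Y_j\|_{L^2}+C\nu^{-1/2}.$$
Hence this covariance tends to zero.

Since $\mathbb E|\nabla Q|^2\le2\mathbb E|Q|^2=O(1)$, we may take $\Psi$ to be any bounded Lipschitz function of
$$\big(\xi,\ F(h_1,\dots,h_J)+Q-\Lambda_u(\xi)\big).$$
By (9), it follows that $N$ is asymptotically independent of $(\xi,B_d)$. Together with (10) and (13), this proves the stated convergence.

It remains to exclude atoms. If $\sigma>0$, the independent term $\sigma Z$ does so. If $\sigma=0$, then $Q$ and $N$ tend to zero in probability, so $S\Rightarrow B_0$. In that case $V(\theta^*)=\lim V(\theta)>0$, and so $\theta_1^*\ne0$. The level sets of $f$ are countable, so $f(h)$ has no atoms. Neither has $B_0$. ∎

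### 5.6 Proof of Theorem 2

**Part 1: Lower bound.** Write $\hat y=b'+S$ with $b'$ deterministic.

Suppose $V(\theta)\to\infty$, and choose $s\in(0,1]$ with $V(s\theta)=1$. Since $V(s\theta)\ge s^2V(\theta)$, we have $s\to0$. By Proposition 2, $sS$ converges along a subsequence to a law without atoms. For every $M$,
$$\mathbb P(|\hat y|\le M)\le\sup_{a\in\mathbb C}\mathbb P(|sS-a|\le sM)\to0 .$$
Thus $\hat y\to\infty$ in probability. The same holds if $V(\theta)$ is bounded and $b'\to\infty$. In both cases the risk tends to $\mathbb E\,\ell(\xi,\infty)\ge R_0\ge R_\lambda$.

In the remaining case, $V(\theta)$ is bounded and $b'\to b^*\in\mathbb C$. Along a subsequence, the risk tends to
$$\mathbb E\,\ell\big(\xi,\ b^*+B+\Lambda_u(\xi)+\sigma Z\big).$$
If $\lambda=0$, then $u=0$ and this is at least $R_0$. If $\lambda>0$, write $\sigma Z$ in law as $\sqrt{\kappa/\lambda}\|u\|_2Z+\sigma'Z'$. Conditioning on $B$ and $Z'$ shows that the limit is at least $R_\lambda$.

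**Part 2: Upper bound.** For $\lambda=0$, take $\theta=0$. For $\lambda>0$, fix $b$ and $u$ and choose
$$\theta_\alpha=\frac{\sqrt d}p\gamma_\alpha,\qquad\gamma_\alpha=\sum_{\mu\le k}\sum_{j=1,2}u_{\mu j}G_{\mu j,\alpha}.\tag{14}$$
We now condition on an infinite sequence $x_1,x_2,\dots$ and average over $W$. The pairs $(\gamma_\alpha,h_\alpha)$ are i.i.d. Gaussian. For almost every sequence, the covariance of $h_\alpha$ is $\Sigma+O(\sqrt{\log d/d})$, and its cross-covariance with $\gamma_\alpha$ is $O(d^{-1/2})$.

Let $F$ have linear part $\Lambda^F$ under this conditional law. Gaussian regression of $\gamma_\alpha$ on $h_\alpha$ gives
$$\mathbb E_W\sum_\alpha\theta_\alpha F(h_\alpha)=\sum_{\mu\le k}\sum_{j=1,2}u_{\mu j}\Lambda^F(\omega_jx_\mu).\tag{15}$$
It also gives, with errors $O((1+|h_\alpha|^2)/d)$,
$$\mathbb E_W\big[|\gamma_\alpha|^2\mid h_\alpha\big]\approx\|u\|_2^2,\qquad\mathbb E_W\big[\gamma_\alpha^2\mid h_\alpha\big]\approx\sum u_{\mu j}^2.\tag{16}$$

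Take $F=f_r$ with $r^2=1/(p\log d)$. By Lemma 3(a), replacing $f$ with $f_r$ changes $\hat y$ with probability $O(1/\log d)$. By (15), the mean of $\sum\theta_\alpha f_r(h_\alpha)$ tends to $\Lambda_u(\xi)$. By (16) and Lemma 3(d), its variance is
$$\frac dp\big(\kappa\|u\|_2^2+o(1)\big)\log r^{-2}\longrightarrow\frac\kappa\lambda\|u\|_2^2,$$
and its pseudo-variance is $O(d/p)=o(1)$. By Lemma 3(c), the fourth moments of its terms sum to $O(d^2p^{-3}r^{-2})=O(1/\log d)$. Lyapunov's theorem gives, conditionally on $x$,
$$\hat y\Rightarrow b+\Lambda_u(\xi)+\sqrt{\kappa/\lambda}\,\|u\|_2Z .$$

Averaging over $x$ and minimizing over $(b,u)$ yields $\limsup\mathbb ER_d\le R_\lambda$. Part 1 gives $\mathbb E(R_\lambda-R_d)_+\to0$. Therefore $\mathbb E|R_d-R_\lambda|\to0$. ∎

## 6 Conclusions

In the Gaussian model studied here, Gaussian equivalence for test errors cannot extend beyond square-integrable activations. Outside $L^2$, proportional width gives no advantage over a constant. For the classical meromorphic activations with simple poles, the widely linear structure of [K26a] reappears at width $d\log d$, with a noise level determined by the residues. A multiple pole rules out every subexponential width.

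Our upper bounds concern the best readout. We have not determined the error of a specific estimator, such as ridge regression, at $p\asymp d\log d$. Hidden-layer biases, non-Gaussian data, and the crossover in which $\tau_h\to v_h$ as $d$ grows are also not covered.

## Appendix A: Integrals Near Poles

**Lemma 3 (Truncated moments).** *Let $f\in\mathcal M_m$, $0<r\le\delta$, and $w(z)=e^{-c|z|^2}$ for any fixed $c>0$. With constants independent of $r$:*

*(a) $\int_{D_r}w\le Cr^2$.*

*(b) For smooth $\Phi$, $\big|\int f_r\Phi\big|\le C\sup_z\max_{|\beta|\le m}|\partial^\beta\Phi(z)|/w(z)$.*

*(c) If $jm>2$, then $\int|f_r|^jw\le C_jr^{2-jm}$.*

*(d) If $m=1$, then $\int|f|w<\infty$, $\int_{D_r}|f|w\le Cr$, and $\int|f_r|^2w\le C\log(e+r^{-2})$. If $r\to0$ and $h'$ is centered Gaussian with covariance tending to $\Sigma$, then*
$$\mathbb E|f_r(h')|^2=(\kappa+o(1))\log r^{-2},\qquad\mathbb Ef_r(h')^2=O(1).$$

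*Proof.* Outside $D_\delta$, we have $|f|\le Ce^{C|z|}$. For $|\zeta|<2\delta$, write $f(z_j+\zeta)=\zeta^{-m}F_j(\zeta)$ with $F_j$ holomorphic. By Cauchy's estimates, $F_j$ and its derivatives of bounded order are at most $Ce^{C|z_j|}$ on $|\zeta|\le\delta$. Since the poles are separated, such bounds are summable against any Gaussian weight. Polar integration gives (a), (c) and the first three claims of (d).

For (b), expand $F_j(\zeta)\Phi(z_j+\zeta)$ to order $m-1$ in $\zeta$ and $\bar\zeta$. If $a+a'<m$, then $\zeta^{-m}\zeta^a\bar\zeta^{a'}$ integrates to zero on every circle about the origin. The Taylor remainder is $O(|\zeta|^m)$ and cancels the singularity.

For the last two claims, let $\varphi'$ be the density of $h'$. Then
$$|F_j(\zeta)|^2\varphi'(z_j+\zeta)=|a_j|^2\varphi'(z_j)+O(|\zeta|),$$
with constants summable in $j$. The first asymptotic follows from $\int_{r<|\zeta|<\delta}|\zeta|^{-2}=\pi\log(\delta^2/r^2)$. The second is (b) applied to $f^2\in\mathcal M_2$. ∎

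## Appendix B: Moments of Weakly Correlated Gaussian Functionals

**Lemma 4 (Moment comparison).** *Let $p\le d\log^2d$. Let $\zeta_0,\dots,\zeta_p$ be jointly Gaussian vectors, each standard and of bounded dimension, with cross-covariances $O(\rho)$. For $\alpha\ge1$, let $n_\alpha$ be a real function of $\zeta_\alpha$ that is orthogonal to all polynomials of degree at most two in $\zeta_\alpha$. Suppose that $\sum_\alpha\mathbb E|n_\alpha|^j=O(1)$ for each fixed $j\ge2$.*

*Put $N=\sum n_\alpha$, and let $N^\circ$ be the corresponding sum with independent $\zeta_\alpha$. For every fixed $\nu$, uniformly over $|\Phi|\le1$,*
$$\mathbb E[\Phi(\zeta_0)N^\nu]=\mathbb E\Phi(\zeta_0)\,\mathbb E(N^\circ)^\nu+o(1).$$

*Proof.* Expand $N^\nu$ into products $\prod_{i\le t}n_{\alpha_i}^{\nu_i}$ with distinct $\alpha_i$. Fix the exponents, and let $s$ be the number of them equal to one. The vector $(\zeta_0,\zeta_{\alpha_1},\dots,\zeta_{\alpha_t})$ has covariance $I+\Delta$ with $\|\Delta\|_{\rm op}=O(\rho)$. Its density relative to the standard Gaussian law is $D(1,z)$, where
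$$D(\epsilon,z)=\det(I+\epsilon\Delta)^{-1/2}\exp\Big(\tfrac12z^\top\big[I-(I+\epsilon\Delta)^{-1}\big]z\Big).$$
The $j$-th Taylor coefficient in $\epsilon$ at zero is a polynomial in $z$ of degree at most $2j$. With $l=\max(1,\lceil3s/2\rceil)$, Taylor's formula gives $D(1,z)=P(z)+T(z)$, where
$$\deg P\le2l-2,\qquad|T(z)|\le C\rho^l(1+|z|)^{2l}e^{C\rho|z|^2}.$$

If $s=0$, then $P=1$ and contributes the value in the independent model. If $s\ge1$, then $\deg P<3s$. Every monomial of $P$ then has degree at most two in some $\zeta_{\alpha_i}$ with $\nu_i=1$. So $P$ contributes zero, which is again the independent value.

On $|z|\le\log d$, we have $|T|\le C(\rho\log^2d)^l$. On the complement, $T$ has Gaussian $L^2$ norm at most $Ce^{-c\log^2d}$. By the Cauchy–Schwarz inequality, the contribution of $T$ is at most
$$C(\rho\log^2d)^l\prod_i\mathbb E|n_{\alpha_i}|^{\nu_i}+Ce^{-c\log^2d}.$$
We have $\sum_\alpha\mathbb E|n_\alpha|\le C\sqrt p$. Summing over the indices therefore gives a total error of at most
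$$C(\rho\log^2d)^l\,p^{s/2}+Cp^\nu e^{-c\log^2d}.$$
This tends to zero, because $\rho\log^2d\to0$ and $(\rho\log^2d)^{3/2}\sqrt p=d^{-1/4+o(1)}$. ∎

## Appendix C: Proof of Proposition 1

**(a)** Since $h$ is nondegenerate, the supports of $\omega_1x_1$ and $\omega_2x_1$ together span $\mathbb C$ over $\mathbb R$. As $\Lambda\ne0$, we can choose $u$ such that $y=\Lambda_u(\xi)$ has positive variance.

Use the readout (14), and condition on $x$ as in Section 5.6. Replacing $f$ with $F=f\mathbf 1\{|z|\le\log d\}$ changes the output with probability $o(1)$. On this disc, the conditional density of $h_\alpha$ is $(1+o(1))\varphi$. By (15) and (16), $\sum\theta_\alpha F(h_\alpha)$ has conditional mean tending to $y$. Its conditional variance is at most $K+o(1)$, where $K=\|u\|_2^2\,\mathbb E|f(h)|^2/\psi$.

For $\ell=\min(1,|\hat y-y|^2/M)$, the readout $(0,t\theta)$ therefore gives
$$\limsup M\,\mathbb ER_d(\ell)\le(1-t)^2\mathbb E|y|^2+t^2K .$$
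For small $t>0$, the right side is strictly below $\mathbb E|y|^2$, and it does not depend on $M$. Since $MR_0(\ell)\to\mathbb E|y|^2$ as $M\to\infty$, a large $M$ proves the claim.

**(b)** We may assume $\omega_1\ne0$. Fix a small $\eta\in(0,1)$, and let $\mathbf e\in\mathbb R^{2d}$ be the basis vector with index $(\mu,j)=(1,1)$. The ball of radius $\eta^2\sqrt d$ about $\eta\sqrt d\,\mathbf e$ has volume at least $(\pi\eta^4)^d$. The standard Gaussian density on it is at least $(2\pi)^{-d}e^{-2\eta^2d}$. Hence, for $K=K(\eta)$ large and $p\ge e^{Kd}$, some column $\alpha$ of $G$ lies in this ball with probability tending to one.

For that column, $\mathbb E_x|h_\alpha-\eta\omega_1x_1|^2\le C\eta^4$. Consequently,
$$\frac{f(h_\alpha)-f(0)}{\eta\,\omega_1f'(0)}-x_1\to0$$
in probability as $\eta\to0$, uniformly in $d$. Choosing $\eta$ small makes the risk at most $\varepsilon$. ∎
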